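\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\Lap}{\operatorname{Lap}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Privacy in Decentralized Min-Max Optimization:\\ Optimal Rates without Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

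\begin{abstract}
Guarantees for private decentralized min-max optimization typically assume that the objective is strongly concave in the maximizing variable. We determine what differential privacy (DP) costs when the objective is only smooth. Let each player have $d$ variables and let there be $N$ records. With a trusted curator, the optimal stationarity error under $(\eps,\delta)$-DP is $\Theta(\min\{1,d/(N(\eps+\delta))\})$, with no logarithmic factors. In particular, the usual $\sqrt d$ advantage of approximate over pure DP disappears. Without a curator, for constant $\eps$ and $\delta\ll1/N$, the optimal error is $N^{-\Theta(1/d)}$. Constant accuracy therefore takes $\Theta(d)$ records with a curator and $2^{\Theta(d)}$ records without one. The lower bound holds for two agents with unlimited communication and computation. Identically distributed data do not restore the benefit of collaboration: exponentially many agents with $cd$ records each fail at an accuracy that one agent with $Cd$ records reaches alone. Finally, if the objective violates concavity by at most $\beta$ in curvature, the best error that a network can guarantee with polynomially many records is $\Theta(\beta)$.
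\end{abstract}

\section{Introduction}

Generative adversarial networks, adversarial training and robust reinforcement learning all lead to min-max problems. When the data are spread over several owners, the owners can solve such a problem by exchanging updates over a network. Since updates reveal information about records, each owner randomizes what it sends so as to satisfy differential privacy (DP)~\cite{DR14}.

Quan, Wang, Zhai, Fang and Liu~\cite{Quan25} study this design for objectives that are nonconvex in the minimizing variable and strongly concave in the maximizing one. Behind their work is a general question: \emph{how much accuracy must agents give up to solve a min-max problem privately, with no trusted party?} Concavity fails once the maximizing player is a neural network or an input perturbation. We answer the question for general smooth objectives. Three difficulties stand in the way.

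\begin{itemize}
\item Privacy limits neither computation nor communication. Under approximate DP, an agent whose records agree with one another can publish its entire local objective. Query and communication lower bounds therefore do not apply.
\item The standard lower bounds for approximate DP come from mean estimation and scale as $\sqrt d$. Packing arguments scale as $d$, but they need $\delta$ to be exponentially small.
\item A hard objective must be an average of smooth per-record losses. To give a tight rate, it must encode $2^{\Omega(d)}$ alternatives at an accuracy independent of $d$. The hard instances of~\cite{BC26,BCCH26} lose polynomial factors in both dimension and accuracy.
\end{itemize}

Our contributions are the following. Throughout, $c$ and $C$ are positive universal constants whose values may change from line to line.

\begin{itemize}
\item \textbf{The exact rate with a curator.} The optimal error is $\Theta(\min\{1,d/(N(\eps+\delta))\})$ (Theorems~\ref{thm:cu} and~\ref{thm:cl}). The lower bound covers all private algorithms.
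\item \textbf{An exponential price for decentralization.} Without a curator the optimal error is $N^{-\Theta(1/d)}$ (Theorems~\ref{thm:du} and~\ref{thm:het}). The lower bound holds on every network with at least two agents, and it remains a positive constant even for $\eps=d$ and $N=2^d$.
\item \textbf{No gain from collaboration.} With identically distributed data, small constant error requires $\Omega(d)$ records \emph{per agent}, unless there are exponentially many agents (Theorem~\ref{thm:iid}). A single agent succeeds with $O(d)$ records.
\item \textbf{The role of concavity.} With polynomially many records, the optimal decentralized error is proportional to the allowed violation of concavity (Corollary~\ref{cor:beta}).
\end{itemize}

\section{Related works}

\subsection{Decentralized min-max optimization}

Nonconvex-concave problems can be solved with polynomially many gradients~\cite{Nou19,LJJ20}, and in the strongly concave case efficiently over a network~\cite{Xian21}. Approximation by a concave problem also handles small maximization domains~\cite{OBR21}.

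For general objectives, Daskalakis, Skoulakis and Zampetakis~\cite{DSZ21} proved hardness under constraints that couple the players. Bernasconi and Castiglioni~\cite{BC26} proved PPAD-hardness under product constraints. Bernasconi, Castiglioni, Celli and Hollender~\cite{BCCH26} then proved a $2^{d^{\Omega(1)}}$ query lower bound at inverse-polynomial accuracy.

Our hard family uses the central device of~\cite{BC26}: copies of a variational inequality whose quadratic penalties run through a grid of coefficients. It also uses the layered tubes of Hirsch, Papadimitriou and Vavasis~\cite{HPV89}, placed along a code as in Rubinstein~\cite{Rub16}. What we add is a description of the tube field by seven bounded scalar potentials. Constantly many copies then suffice, and the objective can be made affine in the data.

\subsection{Differential privacy (DP)}

With a curator, privacy costs $\tilde\Theta(\sqrt d/(N\eps))$ for convex-concave problems~\cite{BGM23}. The rate $\tilde O((\sqrt d/(N\eps))^{2/3})$ is known for nonconvex minimization~\cite{Arora23} and for nonconvex-strongly-concave problems~\cite{Zhang25}. See~\cite{LUW24} for improvements in low dimension and~\cite{Xu26} for second-order guarantees. In these settings $\tilde O(\sqrt d/\eps)$ records give constant accuracy. Our model without a curator is the record-level model of~\cite{LR23}, and Theorem~\ref{thm:het} also covers some instances of network DP~\cite{CB22}.

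Two-party DP was separated from central DP by McGregor et al.~\cite{MMP10}, who related it to information complexity; see also~\cite{CGKM21}. Exponential sample lower bounds for other tasks are known in the local and shuffle models~\cite{KLNRS11,JMR20,CU21}, where each party holds one record. Our decentralized bounds combine a correlation argument in the style of fingerprinting~\cite{BUV14} with two tools from communication complexity. These are the cut-and-paste method~\cite{BJKS04,Jay09} and the planting of extra solutions that look like the original one~\cite{HN12,GP14}. Table~\ref{tab} compares the rates.

\begin{table}[h]
\centering
\caption{Error due to privacy for constant $\eps$ and $\delta=N^{-2}$. The first two rows use the duality gap and the gradient of the primal function, respectively.}
\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Objective & Curator & Error & Source\\
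\midrule
Convex-concave & yes & $\tilde\Theta(\sqrt d/N)$ & \cite{BGM23}\\
Nonconvex-strongly-concave & yes & $\tilde O((\sqrt d/N)^{2/3})$ & \cite{Zhang25}\\
Smooth & yes & $\Theta(\min\{1,d/N\})$ & Theorems~\ref{thm:cu}, \ref{thm:cl}\\
Smooth & no & $N^{-\Theta(1/d)}$ & Theorems~\ref{thm:du}, \ref{thm:het}\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation and Motivation}

\subsection{Problem Formulation}

There are $m$ agents on a connected graph. Each holds $n$ records, and $S=(z_1,\dots,z_N)$ lists all $N=mn$ of them. For a publicly known loss $f$, the problem is
\[
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f_S(x,y),\qquad f_S(x,y)=\frac1N\sum_{i=1}^Nf(x,y;z_i),
\]
where $\mathcal X,\mathcal Y\subset\mathbb R^d$. Write $\W=\mathcal X\times\mathcal Y$ and $\omega=(x,y)$. As in~\cite{BCCH26}, we measure stationarity by the first-order gain available to the players:
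\[
\Gap_F(x,y)=\max_{x'\in\mathcal X}\ip{\nabla_xF(x,y)}{x-x'}+\max_{y'\in\mathcal Y}\ip{\nabla_yF(x,y)}{y'-y}.
\]
We abbreviate $\Gap_{f_S}$ to $\Gap_S$. For a distribution $P$ on records, $\Gap_P$ refers to $\E_{z\sim P}f(\cdot\,;z)$.

\begin{definition}[Differential privacy~\cite{DR14}]
A randomized map $\mathcal A$ is $(\eps,\delta)$-DP if $\Pr[\mathcal A(S)\in O]\le e^\eps\Pr[\mathcal A(S')\in O]+\delta$ for all events $O$ and all $S,S'$ that differ in one record.
\end{definition}

A \emph{curator} sees all of $S$, and only its output must be DP. In a \emph{protocol}, each message depends on the sender's records and private coins, on the public coins, and on the messages that the sender has seen. There may be any finite number of rounds, and messages may have any length. The output is announced by some agent.

\begin{definition}[Private protocol]
The \emph{transcript} consists of the public coins, all messages and the output. A protocol is $(\eps,\delta)$-private if its transcript is $(\eps,\delta)$-DP. If the agents are split into two groups, the \emph{cut transcript} omits all messages within a group.
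\end{definition}

\subsection{Motivating Applications}

\begin{itemize}
\item \textbf{Generative models across hospitals.} Two hospitals train a generator against a neural discriminator, and each must protect its patients from the other. Their patient populations differ. This is the setting of Theorem~\ref{thm:het}.
\item \textbf{Adversarial training on devices.} Many devices draw data from one distribution, and each holds far fewer records than the model has parameters. This is the setting of Theorem~\ref{thm:iid}.
\end{itemize}

Our bounds concern the worst case. They show that a guarantee for either application must use more structure than smoothness.

\section{Solution Approach}

\subsection{Preliminaries}

Let $g_S=(\nabla_xf_S,-\nabla_yf_S)$, and let $\Res(\omega,g)=\|\omega-\proj_\W(\omega-g)\|$. All norms are Euclidean. The distribution $\Lap(b)$ on $\mathbb R^{2d}$ has density proportional to $e^{-\|v\|/b}$. Its norm has mean $2db$ and second moment $2d(2d+1)b^2$. Adding $\Lap(s/\eps)$ to a vector of sensitivity $s$ is $(\eps,0)$-DP.

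\subsection{DP with a trusted curator}

Algorithm~\ref{alg} applies the exponential mechanism~\cite{MT07} to balls of geometrically decreasing radius. Inside a small ball it reads only gradient differences, whose sensitivity is proportional to the radius, as in~\cite{Arora23}. The errors form a geometric series, which removes the logarithm that a single net would cost.

\begin{algorithm}[h]
\caption{Private localization}
\label{alg}
\begin{algorithmic}[1]
\STATE Set $\eta=\eps+\delta$, $T=\lceil\log_2N\rceil$, $r_t=2^{-t}$ and $\eta_t=2^{-t/2}\eta/10$.
\STATE Fix $\omega_0\in\W$. Set $\hat g_0=g_S(\omega_0)+e_{-1}$ with $e_{-1}\sim\Lap(20/(N\eta))$.
\FOR{$t=0,\dots,T-1$}
\STATE Let $\W_t=\{\omega\in\W:\|\omega-\omega_t\|\le r_t\}$ and $g_t(\omega)=\hat g_t+g_S(\omega)-g_S(\omega_t)$.
\STATE Take an $r_{t+1}$-net $\mathcal N_t\subset\W_t$ of $\W_t$ with at most $5^{2d}$ points.
\STATE For $v\in\mathcal N_t$ let $q_t(v)=\min\{\Res(\omega,g_t(\omega)):\omega\in\W,\ \|\omega-v\|\le r_{t+1}\}$.
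\STATE Draw $\omega_{t+1}=v\in\mathcal N_t$ with probability proportional to $\exp(-N\eta_tq_t(v)/(6r_t))$.
\STATE Set $\hat g_{t+1}=g_t(\omega_{t+1})+e_t$ with $e_t\sim\Lap(2r_t/(N\eta_t))$.
\ENDFOR
\STATE Output $\omega_T$.
\end{algorithmic}
\end{algorithm}

\subsection{A hard family of losses}

A \emph{table} is a matrix $A$ with entries in $[0,1]$, indexed by the \emph{vertices} $0,\dots,M$. It has at most one nonzero entry in each row and each column, and its column $0$ is zero. A nonzero entry $A_{jj'}$ is a \emph{link} $j\to j'$ of that weight. The table is \emph{clean} if every link has weight at least $1/2$. A vertex $j$ is \emph{loose} if it has no outgoing link, or if $j\ne0$ and it has no incoming link. Every table has a loose vertex.

\begin{proposition}\label{prop}
There are universal constants $B\in\mathbb N$ and $c_0>0$ with the following property. Let $k=\lfloor d/(5B)\rfloor\ge1$, let $R\ge10$ be an integer, and let $\mathcal X=\mathcal Y=[0,(2d)^{-1/2}]^d$. For some $M\ge(R/5)^k$ there are an affine map $A\mapsto f_A$ and lists $L(\omega)$, $\omega\in\W$, of at most $B$ vertices each, such that:
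\begin{enumerate}
\item[(i)] For every table $A$, $\|\nabla f_A\|\le1$ and $\nabla f_A$ is $1$-Lipschitz.
\item[(ii)] If $A$ is clean and $\Gap_{f_A}(\omega)\le c_0R^{-4}$, then $L(\omega)$ contains a loose vertex of $A$.
\item[(iii)] Fix $\omega$ and a permutation $\pi$ of the vertices. Among tables whose links all have the form $j\to\pi(j)$, the gradient $\nabla f_A(\omega)$ depends on at most $B$ of the weights.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:hard}. In the lower bounds, a record is the table of a random permutation with some links erased, and the link into $0$ is always absent. A curator with few distinct records cannot tell the absent link from the many links that happen to be erased everywhere. Agents with many records can tell them apart in principle. To do so, however, they must find a link that all of them lack, and privacy prevents them from comparing enough links.

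\section{Theoretical Analysis}

\subsection{Convergence analysis}

\begin{assumption}[Domain]\label{a1}
The sets $\mathcal X,\mathcal Y$ are convex and compact with nonempty interior, and $\W$ has diameter at most $1$.
\end{assumption}

\begin{assumption}[Smooth losses]\label{a2}
For every record $z$, $\|\nabla f(\cdot\,;z)\|\le1$ and $\nabla f(\cdot\,;z)$ is $1$-Lipschitz on $\W$.
\end{assumption}

\begin{remark}
These assumptions give $\Gap_S\le1$ everywhere. By Brouwer's theorem, some point has $\Gap_S=0$.
\end{remark}

\begin{theorem}\label{thm:cu}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $\eps\in(0,1]$ and $\delta\in[0,1]$. Algorithm~\ref{alg} is $(\eps,\delta)$-DP, and its output satisfies
\[
\E\Gap_S(\omega_T)\le\frac{Cd}{N(\eps+\delta)}.
\]
\end{theorem}

Say that $f_S$ has \emph{defect} at most $\beta\in[0,1]$ if $f_S(x,y)-\frac\beta2\|y\|^2$ is concave in $y$ for every $x$. The next theorem uses standard methods. We include it to compare with the lower bounds and do not optimize its exponents.

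\begin{theorem}\label{thm:du}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $X=\sqrt m\,n\eps>0$.
\begin{enumerate}
\item[(a)] Some $(\eps,0)$-private protocol has $\E\Gap_S\le26X^{-1/(4d+1)}$ for every $S$.
\item[(b)] For each $\beta$, some $(\eps,0)$-private protocol has $\E\Gap_S\le\beta+C(d/X)^{1/10}$ whenever $f_S$ has defect at most $\beta$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:upper}.

\subsection{Privacy analysis}

In this subsection $d$ is at least a universal constant and $\mathcal X=\mathcal Y=[0,(2d)^{-1/2}]^d$. Each theorem holds for a suitable loss that satisfies Assumption~\ref{a2} and has a finite set of possible records. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}[Curator]\label{thm:cl}
Let $\eps\in(0,1]$ and $\delta\in[0,1/30]$. For every $(\eps,\delta)$-DP algorithm there is a dataset $S$ on which
\[
\E\Gap_S\ge c\min\Big\{1,\frac d{N(\eps+\delta)}\Big\}.
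\]
\end{theorem}

\begin{theorem}[No curator]\label{thm:het}
Let $\eps\ge0$ and $\delta\le1/(2000N)$. Split the agents into two groups with at least $N/3$ records each. For every protocol whose cut transcript is $(\eps,\delta)$-DP there is a dataset $S$ on which
\[
\E\Gap_S\ge c\,(e^\eps N)^{-C/d}.
\]
In particular, this holds for every $(\eps,\delta)$-private protocol with $m\ge2$.
\end{theorem}

\begin{remark}
Since $\sqrt m\,n\ge\sqrt N$, Theorems~\ref{thm:du}(a) and~\ref{thm:het} place the optimal error between $cN^{-C/d}$ and $CN^{-c/d}$ when $\eps=1$. Each group may pool its data with a curator of its own. The proof uses privacy only for $\lceil N/3\rceil$ designated records in each group. It therefore also applies when channels are secret but privacy is required against any coalition of $\lceil m/2\rceil$ agents, or against a coalition that separates the graph into two parts of that size. Two opposite agents on a long ring are an example. Some such hypothesis is needed, since an honest majority with secret pairwise channels can emulate a curator~\cite{BGW88}.
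\end{remark}

Theorem~\ref{thm:het} uses agents with different local objectives. The next result needs no heterogeneity.

\begin{theorem}[Identically distributed data]\label{thm:iid}
Let $\eps\ge0$ and $\delta\le1/(2000N)$. For every $(\eps,\delta)$-private protocol there is a distribution $P$ such that, when all records are drawn independently from $P$,
\[
\E\Gap_P\ge c\,(e^{\eps+n}m)^{-C/d}.
\]
\end{theorem}

\begin{remark}
For $\eps=1$, $n\le d$ and $m\le2^d$, the error is at least a universal constant. In contrast, one agent can run Algorithm~\ref{alg} on its own records. An $r$-net and McDiarmid's inequality bound the expected uniform error of its empirical gradient by $2r+C\sqrt{d\log(3/r)/n}$. So it reaches any fixed accuracy alone once $n$ is a large enough multiple of $d$.
\end{remark}

\begin{corollary}\label{cor:beta}
Let $m\ge2$, $\beta,\eps\in(0,1]$ and $\delta\le1/(2000N)$. Suppose that $\sqrt m\,n\eps\ge d\beta^{-10}$ and $N\le2^d$. Over objectives of defect at most $\beta$, the optimal worst-case error of an $(\eps,\delta)$-private protocol is $\Theta(\beta)$.
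\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:du}(b). For the lower bound, multiply the loss of Theorem~\ref{thm:het} by $\beta$. Its gradient becomes $\beta$-Lipschitz, so every $f_S$ has defect at most $\beta$, and the gap scales by $\beta$.
\end{proof}

\section{Conclusion}

For smooth min-max problems, privacy costs a number of records linear in the dimension when a curator is available, and exponential in the dimension when it is not. Structure such as the concavity assumed in~\cite{Quan25} is thus necessary for private decentralized methods, whatever their computing power and bandwidth.

Some questions remain. Our constants are large, and we do not identify the constant in the exponent of $N^{-\Theta(1/d)}$. Algorithm~\ref{alg} is not computationally efficient. We also do not determine the optimal rate with a curator for the narrower nonconvex-strongly-concave class.

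\begin{thebibliography}{99}\small
\bibitem{Arora23} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML 2023.
\bibitem{BJKS04} Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
\bibitem{BGM23} R. Bassily, C. Guzm\'an, M. Menart. Differentially private algorithms for the stochastic saddle point problem with optimal rates for the strong gap. COLT 2023.
\bibitem{BST14} R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS 2014.
\bibitem{BGW88} M. Ben-Or, S. Goldwasser, A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. STOC 1988.
\bibitem{BC26} M. Bernasconi, M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665, 2026.
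\bibitem{BCCH26} M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.
\bibitem{BUV14} M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
\bibitem{CGKM21} L. Chen, B. Ghazi, R. Kumar, P. Manurangsi. On distributed differential privacy and counting distinct elements. ITCS 2021.
\bibitem{CU21} A. Cheu, J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC 2021.
\bibitem{CB22} E. Cyffers, A. Bellet. Privacy amplification by decentralization. AISTATS 2022.
\bibitem{DSZ21} C. Daskalakis, S. Skoulakis, M. Zampetakis. The complexity of constrained min-max optimization. STOC 2021.
\bibitem{DFH15} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.
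\bibitem{DR14} C. Dwork, A. Roth. \emph{The Algorithmic Foundations of Differential Privacy}. 2014.
\bibitem{GP14} M. G\"o\"os, T. Pitassi. Communication lower bounds via critical block sensitivity. STOC 2014.
\bibitem{HPV89} M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. J. Complexity, 1989.
\bibitem{HN12} T. Huynh, J. Nordstr\"om. On the virtue of succinct proofs. STOC 2012.
\bibitem{Jay09} T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. RANDOM 2009.
\bibitem{JMR20} M. Joseph, J. Mao, A. Roth. Exponential separations in local differential privacy. SODA 2020.
\bibitem{KLNRS11} S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.
\bibitem{LJJ20} T. Lin, C. Jin, M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. ICML 2020.
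\bibitem{LR23} A. Lowy, M. Razaviyayn. Private federated learning without a trusted server: optimal algorithms for convex losses. ICLR 2023.
\bibitem{LUW24} A. Lowy, J. Ullman, S. Wright. How to make the gradients small privately. ICML 2024.
\bibitem{MMP10} A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS 2010.
\bibitem{MT07} F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
\bibitem{Nou19} M. Nouiehed, M. Sanjabi, T. Huang, J. Lee, M. Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. NeurIPS 2019.
\bibitem{OBR21} D. Ostrovskii, B. Barazandeh, M. Razaviyayn. Nonconvex-nonconcave min-max optimization with a small maximization domain. arXiv preprint, 2021.
\bibitem{Quan25} Y. Quan, C. Wang, S. Zhai, M. Fang, Z. Liu. Enhancing privacy in decentralized min-max optimization: a differentially private approach. MobiHoc 2025. arXiv:2508.07505.
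\bibitem{Rub16} A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS 2016.
\bibitem{Xian21} W. Xian, F. Huang, Y. Zhang, H. Huang. A faster decentralized algorithm for nonconvex minimax problems. NeurIPS 2021.
\bibitem{Xu26} D. Xu, Y. Tao, M. Ding, C. Fan, D. Wang. Finding differentially private second order stationary points in stochastic minimax optimization. arXiv:2602.01339, 2026.
\bibitem{Zhang25} R. Zhang, M. Lei, M. Ding, Z. Xiang, J. Xu, D. Wang. Improved rates of differentially private nonconvex-strongly-concave minimax optimization. AAAI 2025.
\end{thebibliography}

\appendix

\section{Proof of convergence}\label{app:upper}

\subsection{Basic Lemmas}

\begin{lemma}\label{lem:res}
The function $\Res$ is $1$-Lipschitz in each argument. Some $\omega^*\in\W$ has $\Res(\omega^*,g_S(\omega^*))=0$. Moreover, $\Gap_S(\omega)\le2\Res(\omega,g_S(\omega))$.
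\end{lemma}

\begin{proof}
Both $\proj_\W$ and $I-\proj_\W$ are nonexpansive, and $\omega-\proj_\W(\omega-g)=g+(I-\proj_\W)(\omega-g)$. This gives the first claim. The second is Brouwer's theorem. For the third, let $g=g_S(\omega)$ and $\omega^+=\proj_\W(\omega-g)$. For $\omega'\in\W$, the projection inequality gives $\ip g{\omega^+-\omega'}\le\ip{\omega-\omega^+}{\omega^+-\omega'}\le\|\omega-\omega^+\|$. Add $\ip g{\omega-\omega^+}\le\|\omega-\omega^+\|$.
\end{proof}

\subsection{Proof of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:cu}]
Condition on the released values $\omega_t$ and $\hat g_t$. Changing one record moves $g_t(\omega)$ by at most $2\|\omega-\omega_t\|/N$. Hence $q_t$ has sensitivity at most $3r_t/N$, and $g_t(\omega_{t+1})$ has sensitivity at most $2r_t/N$. The total privacy parameter is at most $\eta/10+2\sum_t\eta_t<\eta$. An $(\eps+\delta,0)$-DP algorithm is $(\eps,\delta)$-DP, because $p\le e^{\eps+\delta}p'$ implies $p-e^\eps p'\le p(1-e^{-\delta})\le\delta$.

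Define $\W_T$ and $g_T$ as in the loop, and let $a_t=\min_{\omega\in\W_t}\Res(\omega,g_t(\omega))$. We have $g_0=g_S+e_{-1}$ and $g_{t+1}=g_t+e_t$. Lemma~\ref{lem:res} gives $a_0\le\|e_{-1}\|$ and $a_{t+1}\le q_t(\omega_{t+1})+\|e_t\|$. The net covers $\W_t$, so $\min q_t\le a_t$. The expected-score bound for the exponential mechanism gives
\[
\E q_t(\omega_{t+1})\le\E a_t+\frac{6r_t}{N\eta_t}\log5^{2d}.
\]
Finally, $\Res(\omega_T,g_S(\omega_T))\le a_T+\sum_{t=-1}^{T-1}\|e_t\|+2r_T$. Since $\sum_tr_t/\eta_t\le35/\eta$ and $r_T\le1/N$, the expectation is at most $Cd/(N\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:du}]
To answer up to $T$ adaptive queries to $g_S$, each agent broadcasts its local average plus $\Lap(2T/(n\eps))$ noise at each query. This is $(\eps,0)$-private. The average of the answers has root-mean-square error at most $6dT/X$.

(a) Let $r=6X^{-1/(4d+1)}$. We may assume $r\le1$. Query an $r$-net of $\W$ with $T\le(3/r)^{2d}$ points, and output the point with the smallest noisy residual. Its true residual has expectation at most $2r+12dT^2/X\le13X^{-1/(4d+1)}$. Apply Lemma~\ref{lem:res}.

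(b) Let $\mu=(d/X)^{1/10}$. We may assume $\mu\le1$. Fix $y_0\in\mathcal Y$ and set $h=f_S-\frac{\beta+\mu}2\|y-y_0\|^2$. This function is $\mu$-strongly concave and $3$-smooth in $y$. Its maximizer $y^*(x)$ is $1/\mu$-Lipschitz. By Danskin's theorem, $\Phi(x)=\max_yh(x,y)$ has gradient $\nabla_xf_S(x,y^*(x))$. So $\Phi$ is $1$-Lipschitz and $2/\mu$-smooth.

Suppose first that every answer has error at most $\mu^2/10$. At the current $x$, projected ascent with step $1/3$ contracts the distance to $y^*(x)$ by the factor $1-\mu/3$, up to an additive $\mu^2/30$. After $O(\mu^{-1}\log(10/\mu))$ steps, $\|y-y^*(x)\|\le\mu/5$. One more query gives $\tilde g$ with $\|\tilde g-\nabla\Phi(x)\|\le0.3\mu$. Let $x'\in\mathcal X$ maximize $\ip{\tilde g}{x-x'}$. If the maximum exceeds $\mu$, move to $x+\frac{\mu^2}4(x'-x)$. This lowers $\Phi$ by at least $\mu^3/9$, so it happens at most $9/\mu^3$ times. Otherwise output $(x,y)$.

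At the output, the $x$-part of $\Gap_h$ is at most $1.1\mu$. The $y$-part is at most $6\|y-y^*(x)\|\le1.2\mu$, because $\|\nabla_yh\|\le3$. Removing the regularizer gives $\Gap_S\le\beta+4\mu$.

This takes at most $T=C\mu^{-5}$ queries, and we stop after $T$ queries in any case. By Chebyshev's inequality, some answer has error above $\mu^2/10$ with probability at most $CT^3d^2/(X^2\mu^4)\le C\mu$. Since $\Gap_S\le1$, the claim follows.
\end{proof}

\section{Construction of the hard family}\label{app:hard}

No constant in this appendix depends on $k$, $R$ or $A$. Derivatives are measured in operator norm, and $D_v$ is the derivative along $v$. Fix a smooth function $\sigma$ with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$ and $\sigma'>0$ on $(0,1)$.

\subsection{Basic Lemmas}

\paragraph{Tubes.}
Let $u_0=0$, and let $u_1,\dots,u_M$ be a maximal $1$-separated subset of $[R/\sqrt k,2R/\sqrt k]^k$. The unit ball has volume at most $(2\pi e/k)^{k/2}$, so $M\ge(R/5)^k$. Also $R\le\|u_j\|\le2R$ for $j\ge1$. Put
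\[
K=[-3R,3R]^2\times[0,2R/\sqrt k]^{2k},
\]
which has diameter below $9R$. Write $w\in K$ as $w=(\varrho\cos\phi,\varrho\sin\phi,\zeta)$, with $\zeta=(\xi,\xi')\in\mathbb R^k\times\mathbb R^k$. Let $a=R\phi$, where the angle is taken in $(-\pi,\pi]$. Derivatives of $a$ refer to a local branch. Let $w_0=(R,0,0)$. We say that $w$ \emph{names} the vertex $j$ if $\|\xi-u_j\|\le1/4$. A point names at most one vertex.

Vertex $j$ has the constant center $\gamma_j=(u_j,u_j)$. A link $j\to j'$ has the center curve
\[
\gamma_{jj'}(\phi)=\big(u_j+\sigma(\phi-2)(u_{j'}-u_j),\ u_j+\sigma(\phi-1)(u_{j'}-u_j)\big),
\]
where the angle is now taken in $[0,2\pi)$. This curve equals $\gamma_j$ for $\phi\le1$ and $\gamma_{j'}$ for $\phi\ge3$. For a center $\gamma$, define
\[
b_\gamma(w)=\big(1-16(\varrho-R)^2-16\|\zeta-\gamma(\phi)\|^2\big)_+^4 .
\]
Its support is the \emph{tube} of $\gamma$, of radius $1/4$. With $\chi(a)=\sigma(2-2|a|)$, define
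\[
\Psi(w)=\chi(a)\sum_jb_{\gamma_j}(w)+(1-\chi(a))\sum_{j,j'}A_{jj'}\,b_{\gamma_{jj'}}(w).
\]
This is the only place where $A$ enters the construction, and it enters affinely.

The first component of $\gamma_{jj'}$ is $u_j$ for $\phi\le2$, and the second is $u_{j'}$ for $\phi\ge2$. So two links with different tails and different heads have centers at distance at least $1$ at every angle. Their tubes are disjoint, and so are the vertex tubes. The factor $1-\chi(a)$ vanishes near the jump of $\gamma_{jj'}$ at $\phi=0$. The derivatives of $\gamma_{jj'}$ are $O(R)$, while those of $\phi$ on a tube are $O(1/R)$. Hence $0\le\Psi\le1$, $\Psi(w_0)=1$, and $\Psi$ is $C^3$ with derivatives bounded by $C$.

\paragraph{Goals.}
Let $Z=K\times[0,1]$, with points $q=(w,p)$. The coordinate $p$ will track $\Psi(w)$. We say that $q$ names the vertex that $w$ names. Fix smooth functions $h_1,\dots,h_4\ge0$ of $p$ that sum to $1$ and are positive only on
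\[
p<0.15,\qquad0.1<p<0.25,\qquad0.2<p<0.35,\qquad p>0.3,
\]
respectively. Put
\[
\psi=\sqrt{1+\|w-w_0\|^2},\qquad\iota=\sigma(\varrho-R+2),\qquad\kappa=\iota\,\sigma(2-\|\xi\|^2)\,\sigma(a+2)\,\sigma(2-4a).
\]
There are four goals. A goal is \emph{active} if its weight is positive.
\begin{center}
\begin{tabular}{lllll}
\toprule
Goal & home & back & in & forward\\
\midrule
Aim & decrease $\psi$ & decrease $a$ & increase $\Psi$ & increase $a$\\
Weight & $h_1+\kappa h_2$ & $(1-\kappa)h_2$ & $h_3$ & $h_4$\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}\label{lem:goals}
Let $A$ be clean. Suppose that $w$ names no loose vertex and $|p-\Psi(w)|\le0.01$. Then there is $v$ with $\|v\|\le2$ and $w+v\in K$ along which every active goal advances at rate at least $c$.
\end{lemma}

\begin{proof}
Since $\Psi$ is Lipschitz and $\Psi(w_0)=1$, we have $\|w-w_0\|\ge c$ whenever $p<0.25$.

\emph{Case 1: $p\le0.1$.} Only home is active. Take $v=(w_0-w)/\psi$. Then $D_v\psi=-\|w-w_0\|^2/\psi^2\le-c$.

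In all other cases $\Psi(w)\ge0.09$. Near $w$ we then have $\Psi=\theta(\phi)\,b$, where $b=b_\gamma$ for a single center $\gamma$. If $|a|\ge1$, then $\theta$ at $w$ is the weight of a link. If $|a|<1$, then $\gamma=\gamma_j$ for the vertex $j$ named by $w$, and $\theta$ is a convex combination of $1$ and the outgoing or incoming weight of $j$. As $j$ is not loose, $\theta\in[1/2,1]$ at $w$, with one exception. The exception is the \emph{cap}, where $\gamma=0$, $-1<a<-1/2$ and $\theta=\chi(a)$. On the cap $\kappa=1$.

Define
\[
\nu=(R\cos\phi,R\sin\phi,\gamma(\phi))-w,\qquad\tau=(\varrho/R)(-\sin\phi,\cos\phi,0).
\]
Then $D_\nu a=0$, $D_\tau a=1$ and $D_\nu\Psi=8\theta b^{3/4}(1-b^{1/4})\ge0$. We claim that
\begin{equation}\label{eq:alt}
\Psi(w)\le0.36\quad\Longrightarrow\quad D_\nu\Psi\ge c,\ \text{ or $w$ is in the cap and }D_\tau\Psi\ge c.
\end{equation}
Indeed, $\theta,b\ge0.09$, so the first alternative holds if $b\le0.8$. Otherwise $\theta\le0.45$. Then $w$ is in the cap, $\chi(a)\in[0.09,0.45]$, and $D_\tau\Psi=\chi'(a)b\ge c$. Below, $c'>0$ is a sufficiently small constant.

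\emph{Case 2: $p\ge0.25$.} Only forward and in can be active, and in requires $\Psi\le0.36$. By \eqref{eq:alt} and $|D_\tau\Psi|\le C$, the direction $v=\nu+c'\tau$ works.

\emph{Case 3: $0.2<p<0.25$ and $\kappa=0$.} Only back and in can be active, and $w$ is not in the cap. By \eqref{eq:alt}, $v=\nu-c'\tau$ works.

\emph{Case 4: $0.1<p\le0.2$ and $\kappa=0$.} Only home and back can be active. Note that $\psi\le10R$. If $\|\zeta\|\ge R/2$, take $v=(0,0,-\zeta/\|\zeta\|)-c'\tau$. Then $D_va=-c'$ and $D_v\psi\le-1/20+2c'$.

If $\|\zeta\|<R/2$, neither component of $\gamma(\phi)$ is one of $u_1,\dots,u_M$. No link enters $0$. So $w$ is in the tube of vertex $0$ with $|a|<1$, or in the tube of a link leaving $0$ with $0<\phi<2$. In both cases $\|\xi\|\le1/4$, and $\kappa=0$ forces $a\ge1/2$. Take $v=-\tau$, so that $D_va=-1$ and $D_v\psi=-\varrho\sin\phi/\psi$. For $\phi\le1$ we have $\gamma=0$, $\psi\le a+2$ and $\varrho\sin\phi\ge a/2$. For $1<\phi<2$ we have $\varrho\sin\phi\ge R/2$. In both ranges $D_v\psi\le-c$.

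\emph{Case 5: $0.1<p<0.25$ and $\kappa>0$.} Here $\|\xi\|<2$ and $-2<a<1/2$, so $\gamma=0$. No link enters $0$, so $\theta=\chi(a)$ and $a>-1$. Forward is inactive. Take $v=\nu-a\tau$.

Back is active only if $\kappa<1$, which requires $a>1/4$, and then $D_va=-a<-1/4$. Next, $D_v\Psi=D_\nu\Psi-a\chi'(a)b$. Both terms are nonnegative, and by \eqref{eq:alt} one of them is at least $c$. Finally,
\[
\|w-w_0\|^2=(\varrho-R)^2+2\varrho R(1-\cos\phi)+\|\zeta\|^2 .
\]
With $\phi=a/R$ we have $D_v\varrho=R-\varrho$, $D_v\phi=-\phi$ and $D_v\zeta=-\zeta$. Using $\phi\sin\phi\ge1-\cos\phi$,
\[
-\psi\,D_v\psi\ge(\varrho-R)^2+(2\varrho-R)R(1-\cos\phi)+\|\zeta\|^2\ge\tfrac13\|w-w_0\|^2 .
\]
Hence $D_v\psi\le-c$.

In Cases 2--5 the first two coordinates start within distance $R+1/4$ of the origin and move by at most $2$. The component $\zeta$ stays on the segment to $\gamma(\phi)$ or to $0$. So $w+v\in K$.
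\end{proof}

\paragraph{Seven bounded potentials.}
The functions $a$ and $\psi$ have range of order $R$. We replace each of them by three periodic functions. For $l=1,2,3$, let $G_l(t)=\sigma(4\sin(t-2\pi l/3)-1)$. Then $G_l(t)>0$ only if $\sin(t-2\pi l/3)>1/4$, and for every $t$ some $G_l(t)$ equals $1$. Define potentials $\Delta_0,\dots,\Delta_6:K\to[-1,1]$ and switches $s_0,\dots,s_6:Z\to[0,1]$ by
\begin{align*}
\Delta_0&=-\Psi, & s_0&=h_3,\\
\Delta_l&=\iota\cos(a-2\pi l/3), & s_l&=\iota\,\big[h_4G_l(a)+(1-\kappa)h_2G_l(a+\pi)\big],\\
\Delta_{3+l}&=\cos(\psi-2\pi l/3), & s_{3+l}&=(h_1+\kappa h_2)\,G_l(\psi+\pi).
\end{align*}
Since $R$ is an integer, the jump of $a$ at $\phi=\pi$ is harmless. All these functions are $C^3$ with derivatives bounded by $C$. The switches do not depend on $A$. Define a vector field on $Z$ by
\[
V(q)=\Big(\sum_{l=0}^6s_l(q)\nabla\Delta_l(w),\ p-\Psi(w)\Big).
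\]
It is affine in $A$, and it is bounded by $C$ together with its first two derivatives.

\begin{lemma}\label{lem:field}
There is a universal $c_1>0$ such that the following holds whenever $A$ is clean and $q=(w,p)$ names no loose vertex.
\begin{enumerate}
\item[(a)] If $|p-\Psi(w)|\le0.01$, then $\sum_ls_l(q)\ge1$. Moreover, some $v$ with $\|v\|\le2$ and $w+v\in K$ has $D_v\Delta_l\le-c_1$ for every $l$ with $s_l(q)>0$.
\item[(b)] Some $e$ with $\|e\|\le2$ and $q+e\in Z$ has $\ip{V(q)}e\le-c_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The four weights sum to $1$. If back or forward is active, then $w$ lies in a tube, so $\iota=1$ near $w$. This gives $\sum_ls_l\ge1$. Take $v$ from Lemma~\ref{lem:goals}. A positive switch belongs to an active goal. By the definition of $G_l$, its potential decreases at least a quarter as fast as that goal advances.

(b) If $|p-\Psi(w)|\le0.01$, take $e=(v,0)$. Otherwise take $e=(0,\Psi(w)-p)$, which gives $\ip Ve\le-10^{-4}$.
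\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

Let $Q$ be a large integer, to be fixed below. The constants $c,C$ in Steps 1--4 do not depend on $Q$. The minimizing player controls $q=(w,p)\in Z$ and points $q_{li}\in Z$, for $0\le l\le6$ and integers $|i|\le Q^2$. This makes $B=1+7(2Q^2+1)$ points of $Z$, and $L$ lists the vertices that they name. The maximizing player controls $p'\in[0,1]$ and points $q'_{li}\in Z$. Put
\[
U(u)=\frac u{\sqrt{1+\|u\|^2}},\qquad U_{li}=U(q_{li}-q'_{li}),\qquad\mu_{li}=\Delta_l(w)-\frac i{Q^2},
\]
and define
\begin{equation}\label{eq:F}
F_A=\sum_{l,i}\Big[\frac{s_l(q)}Q\ip{V(q_{li})}{U_{li}}+\mu_{li}\|U_{li}\|^2\Big]+Q^2\big[(p-\Psi(w))^2-(p'-\Psi(w))^2\big].
\end{equation}
The terms $\Psi(w)^2$ cancel, so $F_A$ is affine in $A$. Write $\lambda_l=\sum_i\|U_{li}\|^2$ and $\lambda=\sum_l\lambda_l\le21Q^2$.

Let $A$ be clean. Suppose that some point has $\Gap_{F_A}\le\alpha:=Q^{-4}(10R)^{-2}$ and that its list contains no loose vertex. Moving any one block to a feasible position then has first-order gain at most $\alpha$ for the player who controls it. We derive a contradiction.

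\emph{Step 1: $p$ tracks $\Psi(w)$.} By Cauchy--Schwarz, $Q^{-1}\sum_{l,i}|\ip{V(q_{li})}{U_{li}}|\le C\sqrt\lambda$. So differentiating the switches contributes at most $C\sqrt\lambda$ to $\nabla_qF_A$. Moving $p'$ or $p$ to $\Psi=\Psi(w)$ gives
\[
2Q^2(p'-\Psi)^2\le\alpha,\qquad2Q^2(p-\Psi)^2\le C\sqrt\lambda\,|p-\Psi|+\alpha.
\]
Thus $Q^2|p'-\Psi|\le1$ and $Q^2|p-\Psi|\le C\sqrt\lambda+1$. In particular, $|p-\Psi|\le C/Q\le0.01$ for large $Q$. The last term of \eqref{eq:F} has $w$-gradient $-2Q^2(p-p')\nabla\Psi$, so
\begin{equation}\label{eq:grad}
\Big\|\nabla_wF_A-\sum_l\lambda_l\nabla\Delta_l(w)\Big\|\le C(\sqrt\lambda+1).
\end{equation}

\emph{Step 2: if $s_l(q)=0$, then $\lambda_l\le4$.} Let $u=q_{li}-q'_{li}$. Moving $q_{li}$ to $q'_{li}$ has gain $2\mu_{li}\|u\|^2/(1+\|u\|^2)^2$. Moving $q'_{li}$ to $q_{li}$ has the opposite gain. Since $1+\|u\|^2\le(10R)^2$, we get $2|\mu_{li}|\|U_{li}\|^2\le Q^{-4}$. All but at most one $i$ have $|\mu_{li}|\ge1/(2Q^2)$, and hence $\|U_{li}\|^2\le Q^{-2}$. The remaining one has $\|U_{li}\|\le1$. Summing gives $\lambda_l\le4$.

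\emph{Step 3: $\lambda\ge cQ$.} By Step 1 and Lemma~\ref{lem:field}(a), some $l$ has $s_l(q)\ge1/7$. At least $Q$ indices $i$ have $|\mu_{li}|\le1/Q$. Fix one of them and let $u=q_{li}-q'_{li}$. If $\|u\|\le1$, then
\[
Q\nabla_{q'_{li}}F_A=-DU(u)^\top\big(s_l(q)V(q_{li})+2Q\mu_{li}U(u)\big)=-s_l(q)V(q_{li})+O(\|u\|).
\]
Take $e$ from Lemma~\ref{lem:field}(b) at $q_{li}$, and move $q'_{li}$ to $q_{li}+e$. The displacement is $u+e$, so $Q\alpha\ge c_1/7-C\|u\|$. For large $Q$ this forces $\|u\|\ge c$. Hence each of these indices has $\|U_{li}\|\ge c$.

\emph{Step 4: $w$ can be improved.} Take $v$ from Lemma~\ref{lem:field}(a) at $q$, and move $w$ to $w+v$. By \eqref{eq:grad} and Step 2,
\[
\alpha\ge-\ip{\nabla_wF_A}v\ge c_1\lambda-C(\sqrt\lambda+1).
\]
By Step 3, the right side exceeds $1$ when $Q$ is a sufficiently large universal constant. This is the contradiction. Fix such a $Q$.

\emph{Step 5: transfer to the cube.} The gradient and Hessian of $F_A$ are now bounded by a universal constant. Give each copy of $Z$ its own $5k$ coordinates of $[0,(2d)^{-1/2}]^d$. Rescale $2k$ of them to obtain $\zeta$. Obtain each of the three remaining scalars as an affine function of a sum of $k$ coordinates, and treat $p'$ in the same way. Since $d/k\le10B$, this defines, for each player, an affine surjection from the cube whose linear part has norm at most $CR$.

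Let $f_A$ be $F_A$ composed with these maps and divided by $C'R^2$. For a large universal $C'$, claim (i) holds. Affine surjections preserve the gap, so (ii) holds with $c_0=1/(100C'Q^4)$.

For (iii), the gradient of $F_A$ depends on $A$ only through $\Psi$ and its first two derivatives at the $B$ points of the minimizing player. The tubes of the links $j\to\pi(j)$ are disjoint, so each of these points involves at most one weight.\qed

\section{Proof of the privacy lower bounds}\label{app:lower}

A record is either a table $A$ with entries in $\{0,1\}$, whose loss is $f_A$, or a blank, whose loss is $0$. Throughout, $\pi$ is a uniformly random permutation of $\{0,\dots,M\}$ and $j^*=\pi^{-1}(0)$. For $j\ne j^*$, ``link $j$'' means $j\to\pi(j)$. Records use only these $M$ links. If a fraction $\rho$ of the records are tables and their average is $\bar A$, then $f_S=\rho f_{\bar A}$. We will use the elementary bound
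\begin{equation}\label{eq:bin}
\E\frac1{1+\mathrm{Bin}(M,\vartheta)}\le\frac1{(M+1)\vartheta}.
\end{equation}

\subsection{Basic Lemmas}

Theorems~\ref{thm:het} and~\ref{thm:iid} share the following experiment. Several parties hold designated records, and all other records are blank. Each link independently draws a \emph{type} from a common distribution. A type consists of a label and one bit for each designated record. The bit says whether that record contains the link. Let $J$ be a uniformly random link, independent of the types. Let $\Gamma$ consist of $\pi$, $J$ and the labels of all links other than $J$.

Write $P_{\rm base}$ for the law of the transcript given $\Gamma$. Write $P_{\rm del}$ for its law given $\Gamma$ when link $J$ is deleted from every record. The transcript is assumed to be $(\eps,\delta)$-DP with respect to the designated records.

\begin{lemma}\label{lem:bit}
Fix a designated record. Let $\mathcal E$ be an event on types, of probability at least $\vartheta$, given which this record's bit is uniform and independent of the rest of the type. Let $P^{(b)}$ be the law of the transcript given $\Gamma$ and given that the type of $J$ lies in $\mathcal E$ with this bit equal to $b$. Then
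\[
\E\TV(P^{(0)},P^{(1)})\le e^\eps(M\vartheta)^{-1/2}+\delta.
\]
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the set of links whose types lie in $\mathcal E$, and condition on $J\in\mathcal C$. Condition also on $\mathcal C$ and on all types, except for the fixed record's bits on $\mathcal C$. This information is independent of those bits. By convexity, conditioning on it can only increase the expected distance. Under this conditioning $J$ is uniform on $\mathcal C$, and the protocol's input does not depend on $J$.

Write the remaining bits as a uniform vector $b\in\{\pm1\}^{\mathcal C}$, and let $\Pi$ be the transcript. The distance between the laws of $\Pi$ given $b_j=1$ and given $b_j=-1$ equals $\E[b_j\varsigma_j(\Pi)]$ for some sign $\varsigma_j(\Pi)$. Let $\Pi'$ be the transcript for an independent copy of $b$. The two inputs differ in one record, so
\[
\sum_{j\in\mathcal C}\E[b_j\varsigma_j(\Pi)]\le\E\ip b{\varsigma(\Pi)}_+\le e^\eps\E\ip b{\varsigma(\Pi')}_++\delta|\mathcal C|\le e^\eps\sqrt{|\mathcal C|}+\delta|\mathcal C|.
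\]
Divide by $|\mathcal C|$. The size of $\mathcal C$ is distributed as $1+\mathrm{Bin}(M-1,\Pr[\mathcal E])$, so \eqref{eq:bin} and Jensen's inequality finish the proof.
\end{proof}

The next lemma is due to Jayram~\cite{Jay09}, building on~\cite{BJKS04}. We recall its proof.

\begin{lemma}\label{lem:paste}
Suppose that the parties have independent inputs, and that each party has a default and an alternative input distribution. Let $P_I$ be the law of the transcript when exactly the parties in $I$ use the alternative. Then
\[
\TV(P_{\rm all},P_\emptyset)^2\le8\sum_a\TV(P_{\{a\}},P_\emptyset).
\]
\end{lemma}

\begin{proof}
Let $H^2(P,P')=\frac12\|\sqrt P-\sqrt{P'}\|_2^2$, so that $H^2\le\TV\le\sqrt2H$. With respect to a common dominating measure, the density of a transcript is a product with one factor for each party. Hence $P_IP_{I'}=P_{I\cup I'}P_\emptyset$ for disjoint $I,I'$, and therefore $H(P_I,P_{I'})=H(P_{I\cup I'},P_\emptyset)$.

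Add dummy parties until their number is a power of two. For disjoint groups $I_1,\dots,I_t$, the inequality $\sum_{a<b}\|v_a-v_b\|^2\le t\sum_a\|v_a\|^2$ gives
\[
\sum_{a<b}H^2(P_{I_a\cup I_b},P_\emptyset)\le t\sum_aH^2(P_{I_a},P_\emptyset).
\]
A random perfect matching contains each pair with probability $1/(t-1)$. So the groups can be merged in pairs while $\sum_aH^2(P_{I_a},P_\emptyset)$ grows by a factor of at most $t/(t-1)$. Start from singletons and use $\prod_{i\ge1}2^i/(2^i-1)<4$.
\end{proof}

\begin{lemma}\label{lem:plant}
Suppose that $M\ge16B$ and $\E\TV(P_{\rm base},P_{\rm del})\le1/8$. When link $J$ is deleted, the list $L$ of the output meets $\{j^*,J,\pi(J)\}$ with probability at most $1/2$.
\end{lemma}

\begin{proof}
Without the deletion, $J$ is independent of the output given $\pi$. So $L$ meets $\{J,\pi(J)\}$ with probability at most $2B/M\le1/8$. With the deletion, this probability is at most $1/4$.

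Now exchange the values $\pi(J)$ and $\pi(j^*)=0$, and exchange the roles of $J$ and $j^*$. This preserves the distribution of $(\pi,J)$ and leaves the data after deletion unchanged. Hence $\Pr[j^*\in L]=\Pr[J\in L]\le1/4$.
\end{proof}

\subsection{Proof of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:cl}]
We use repetition and padding as in~\cite{BST14}, and the principle that privacy prevents overfitting~\cite{DFH15}. Take $R=10$, so that $M\ge2^k$. Let $\eta=\eps+\delta$ and $\vartheta=1/(40B)$, and put
\[
r=\min\big\{N,\max\{1,\lfloor1/(30\eta)\rfloor\}\big\},\qquad n_0=\min\Big\{\Big\lfloor\frac Nr\Big\rfloor,\Big\lfloor\frac k{2\log_2(1/\vartheta)}\Big\rfloor\Big\}.
\]
For large $d$ we have $n_0\ge1$ and $\rho:=rn_0/N\ge c\min\{1,d/(N\eta)\}$. Given $\pi$, draw tables $A_1,\dots,A_{n_0}$, each of which omits each link independently with probability $\vartheta$. The dataset has $r$ copies of each table and is padded with blanks. Let $\hat\omega$ be the output.

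\emph{The output rarely lists $j^*$.} Let $\mathcal U$ be the set of rows, and $\mathcal U'$ the set of columns, that vanish in all the tables. Every bijection $\mathcal U\to\mathcal U'$ completes the observed links to a permutation. All these permutations have the same likelihood, since each has exactly $|\mathcal U|-1$ links that are omitted everywhere. So, given the data, $j^*$ is uniform on $\mathcal U$. Also $|\mathcal U|$ is distributed as $1+\mathrm{Bin}(M,\vartheta^{n_0})$, and $\vartheta^{n_0}\ge2^{-k/2}$. By \eqref{eq:bin},
\[
\Pr[j^*\in L(\hat\omega)]\le B2^{-k/2}\le1/6
\]
for large $d$.

\emph{The output rarely sees the omissions.} Call $A_i$ \emph{bad} if it omits one of the at most $B$ links that Proposition~\ref{prop}(iii) associates with $(\hat\omega,\pi)$. Suppose the algorithm were run with an independent copy of $A_i$ in its place. Its output would then be independent of $A_i$ given $\pi$, so $A_i$ would be bad with probability at most $B\vartheta$. We have $r\eps\le1$ and $r\delta\le1/30$. Group privacy for $r$ records therefore gives
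\[
\Pr[A_i\text{ is bad}]\le e/40+e/30<1/6.
\]
By Markov's inequality, with probability at least $2/3$ at most half of the tables are bad. In that event, all the associated links have weight at least $1/2$ in the average table $\bar A$. Raise the weights of all other links to $1$. This gives a clean table $A'$ whose only loose vertex is $j^*$, and $\nabla f_{A'}(\hat\omega)=\nabla f_{\bar A}(\hat\omega)$.

With probability at least $1/2$, this event occurs and $j^*\notin L(\hat\omega)$. Proposition~\ref{prop}(ii) then gives $\Gap_S(\hat\omega)>10^{-4}c_0\rho$. Averaging over the random dataset proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:het}]
Treat the two groups as two parties, and the cut transcript as their transcript. Designate $n'=\lceil N/3\rceil$ records in each. A type has a uniform label $D\in\{1,2\}$ and an independent uniform threshold $T\in\{0,\dots,n'\}$. Party $D$ omits the link from its first $T$ designated records. All other designated records contain it. Every link then has average weight at least $1/2$. After $J$ is deleted, the average table is clean, and its loose vertices are $j^*$, $J$ and $\pi(J)$.

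Let $P^a_i$ be the law of the transcript given $\Gamma$ when $J$ has $D=a$ and $T=i$. The event $\{D=a,\ T\in\{i-1,i\}\}$ has probability $1/(n'+1)\ge1/N$. On this event only the bit of party $a$'s $i$-th record is undetermined, and it is uniform. Put $\Sigma=\sum_a\sum_{i=1}^{n'}\TV(P^a_{i-1},P^a_i)$. Lemma~\ref{lem:bit} with $\vartheta=1/N$ gives
\begin{equation}\label{eq:sigma}
\E\Sigma\le N\big(e^\eps(M\vartheta)^{-1/2}+\delta\big).
\end{equation}
Choose the least integer $R\ge10$ with
\begin{equation}\label{eq:R}
(R/5)^k\ge\max\{16B,\ (2000Ne^\eps)^2/\vartheta\}.
\end{equation}
Then $\E\Sigma\le10^{-3}$ and $R\le C(Ne^\eps/\vartheta)^{C/d}$.

Given $\Gamma$ and the bits of link $J$, the two parties' inputs are independent. Let a party's default be that all its designated records contain $J$. Let its alternative be that none do. Then $P_\emptyset=P^1_0=P^2_0$, $P_{\{a\}}=P^a_{n'}$ and $P_{\rm all}=P_{\rm del}$. Lemma~\ref{lem:paste} gives $\TV(P_{\rm del},P_\emptyset)\le\sqrt{8\Sigma}$. The law $P_{\rm base}$ is a mixture of the $P^a_i$, so it is within $\Sigma$ of $P_\emptyset$. Hence
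\[
\E\TV(P_{\rm base},P_{\rm del})\le\sqrt{0.008}+0.001<1/8.
\]
By Lemma~\ref{lem:plant} and Proposition~\ref{prop}(ii), on the data with $J$ deleted the output has $\Gap_S>\frac{2n'}Nc_0R^{-4}$ with probability at least $1/2$. Since $2n'/N\ge2/3$, the theorem follows by averaging.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Now the parties are the $m$ agents, and all records are designated. Labels are trivial, and all bits are independent and uniform. Given $(\pi,J)$, the records after deletion are independent draws from one distribution $P$. Its mean table has weight $1/2$ on every link other than $J$. This table is clean, and its loose vertices are $j^*$, $J$ and $\pi(J)$.

Let $P^a_i$ be the law of the transcript given $\Gamma$ when the first $i$ records of agent $a$ omit $J$ and all other bits are uniform. Apply Lemma~\ref{lem:bit} to the $i$-th record of agent $a$, where $\mathcal E$ is the event that this agent's first $i-1$ bits vanish. We may take $\vartheta=2^{-n}$. Then $P^a_i=P^{(0)}$ and $P^a_{i-1}=\frac12(P^{(0)}+P^{(1)})$. So $\Sigma=\sum_a\sum_{i=1}^n\TV(P^a_{i-1},P^a_i)$ again satisfies \eqref{eq:sigma}. Choose $R$ by \eqref{eq:R}. Then $\E\Sigma\le10^{-3}$ and $R\le C(e^{\eps+n}m)^{C/d}$.

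Let an agent's default be uniform bits for $J$, and let its alternative be zero bits. Then $P_\emptyset=P_{\rm base}$, $P_{\{a\}}=P^a_n$ and $P_{\rm all}=P_{\rm del}$. Lemma~\ref{lem:paste} gives $\E\TV(P_{\rm base},P_{\rm del})\le\sqrt{0.008}<1/8$. By Lemma~\ref{lem:plant} and Proposition~\ref{prop}(ii), the output has $\Gap_P>c_0R^{-4}$ with probability at least $1/2$. Averaging over $(\pi,J)$ gives the required distribution $P$.
\end{proof}

\end{document}
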